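# A Scalar Likelihood-Ratio Proof of MAP Optimality for Sparse Total Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse total least-squares (S-TLS) fits a sparse vector to a linear model whose data vector and regression matrix are both noisy. Zhu, Leus, and Giannakis showed that this estimator is maximum a posteriori (MAP) optimal under two priors on the unobserved regression matrix. Their proof relies on a Kronecker-structured minimum-norm problem, and on the inverse and determinant of a block covariance matrix. The present paper proves the same result, under the same assumptions, without these computations. Relative to a fixed white Gaussian law, each row of the data is altered along one direction only, so that the likelihood is obtained by dividing two scalar Gaussian densities. The argument carries over to weighted, linearly structured, and matrix-valued S-TLS criteria.

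## I. INTRODUCTION

Penalized least-squares criteria are often justified by exhibiting a statistical model in which they return the posterior mode. For the Lasso, such a model combines Gaussian noise with a Laplacian prior [2]. When the regression matrix is noisy too, the standard measure of fit is total least-squares (TLS) [3], and adding an $\ell_1$ penalty to it gives the sparse (S-) TLS criterion of Zhu, Leus, and Giannakis [1]. The main statistical result of [1], its Proposition 1, asserts that S-TLS is MAP optimal for an errors-in-variables (EIV) model. This holds jointly for the vector and the matrix under a flat prior on the matrix, and for the vector alone under a certain Gaussian prior.

The second claim is the substantial one, since it requires the likelihood of the vector with the matrix averaged out. This likelihood and its underlying prior go back to Nestares, Fleet, and Heeger [4], who integrate out the nuisance parameters of non-sparse TLS; see also [5], [6] for later EIV likelihoods. In [1], it is found by assembling the covariance matrix of a data row, and evaluating its inverse and determinant. A shorter derivation of the same cost appears in [7], but it concerns a different model and omits a normalizing factor that depends on the unknown vector (Remark 2).

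The route taken here is to compare the likelihood with a white Gaussian density that does not involve the unknown vector. In a suitable basis, both are products of scalar densities, and all factors but one cancel. No matrix is inverted, and no determinant or integral is evaluated. The ingredients are known. Reading the TLS cost as squared distance from a hyperplane is classical [3], and Gaussian laws that are isotropic on a subspace appear in [4] and in probabilistic principal component analysis [9]. Dividing by a white reference density is a standard device for spiked covariance and hidden-direction models [10], [11]. The contribution is the short proof that results from applying this device to S-TLS.

The rest of the paper is organized as follows. Section II states the criteria and the model. Section III contains the entire proof, including that of the equivalences in [1, Lemma 1], and invokes none of the cited results. Section IV extends the argument to weighted and structured problems, and Section V concludes. The convergence results of [1] for numerical solvers are separate statements and are not revisited.

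*Notation:* All quantities are real. Matrices and column vectors are set in bold, and $\|\cdot\|_F$ is the Frobenius norm. The Gaussian law with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$ is $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, and $\phi_v(t):=(2\pi v)^{-1/2}e^{-t^2/(2v)}$ is the probability density function (pdf) of $\mathcal N(0,v)$. A vector with law $\mathcal N(\mathbf 0,v\mathbf I)$ is called *white*. Its coordinates in every orthonormal basis are independent and identically distributed (i.i.d.) with pdf $\phi_v$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

Given an $m\times n$ matrix $\mathbf A$, an $m\times 1$ vector $\mathbf y$, and $\lambda>0$, the S-TLS problem is

$$
\min_{\mathbf x,\mathbf E,\mathbf e}\ \|[\mathbf E\ \ \mathbf e]\|_F^2+\lambda\|\mathbf x\|_1
\quad\text{s. to}\quad \mathbf y+\mathbf e=(\mathbf A+\mathbf E)\mathbf x. \tag{1}
$$

No relation between $m$ and $n$ is assumed. Two unconstrained problems accompany (1), namely

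$$
\min_{\mathbf x,\mathbf E}\ F(\mathbf x,\mathbf E),\qquad
F(\mathbf x,\mathbf E):=\|\mathbf y-(\mathbf A+\mathbf E)\mathbf x\|_2^2+\|\mathbf E\|_F^2+\lambda\|\mathbf x\|_1, \tag{2}
$$

$$
\min_{\mathbf x}\ f(\mathbf x)+\lambda\|\mathbf x\|_1,\qquad
f(\mathbf x):=\frac{\|\mathbf y-\mathbf A\mathbf x\|_2^2}{1+\|\mathbf x\|_2^2}. \tag{3}
$$

Both costs are continuous and coercive, so their minima are attained.

In the EIV model, the data matrix $\mathbf Z:=[\mathbf A\ \ \mathbf y]$ is generated from an unknown pair $(\mathbf x_o,\mathbf A_o)$ as

$$
\mathbf Z=\mathbf Z_o-\mathbf N,\qquad \mathbf Z_o:=[\mathbf A_o\ \ \mathbf A_o\mathbf x_o]. \tag{4}
$$

For $\sigma^2>0$, let $\tau:=1+\sigma^2$ and $\rho:=1-1/\tau=\sigma^2/(1+\sigma^2)$. The assumption of [1] then reads as follows.

**(as1)** *The entries of $\mathbf N$ are i.i.d. $\mathcal N(0,1)$, and $\mathbf N$ is independent of $(\mathbf x_o,\mathbf A_o)$. Moreover, one of the following holds.*

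**(a)** *The pdf of $\mathbf x_o$ is proportional to $e^{-\lambda\|\mathbf x\|_1/2}$, and $\mathbf A_o$ has an independent non-informative (constant) prior.*

**(b)** *The pdf of $\mathbf x_o$ is proportional to $e^{-\rho\lambda\|\mathbf x\|_1/2}$. Given $\mathbf x_o=\mathbf x$, the rows of $\mathbf A_o$ are i.i.d. with law*

$$
\mathcal N\!\left(\mathbf 0,\ \sigma^2\Big[\mathbf I-\frac{\mathbf x\mathbf x^T}{1+\|\mathbf x\|_2^2}\Big]\right). \tag{5}
$$

Thus, the entries of $\mathbf x_o$ are i.i.d. Laplacian, with parameter $2/\lambda$ in (a) and $2(\sigma^2+1)/(\lambda\sigma^2)$ in (b). The goal is to show that in either case the posterior modes are exactly the S-TLS solutions.

## III. MAP OPTIMALITY VIA A SCALAR LIKELIHOOD RATIO

Associate with each $\mathbf x$ a unit vector in $\mathbb R^{n+1}$, and the projector onto its orthogonal complement:

$$
\mathbf u:=\frac{1}{\sqrt{1+\|\mathbf x\|_2^2}}\begin{bmatrix}\mathbf x\\-1\end{bmatrix},
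\qquad \mathbf P:=\mathbf I-\mathbf u\mathbf u^T. \tag{6}
$$

By definition, $f(\mathbf x)=\|\mathbf Z\mathbf u\|_2^2$. This identity links the three formulations.

**Lemma 1:** *Eliminating $\mathbf e$ from (1) gives (2), and minimizing (1) over $(\mathbf E,\mathbf e)$ for fixed $\mathbf x$ gives (3).*

*Proof:* For (2), substitute the constraint into the cost. For (3), put $\boldsymbol\Delta:=[\mathbf E\ \ \mathbf e]$, so that the constraint becomes $\boldsymbol\Delta\mathbf u=-\mathbf Z\mathbf u$. Since $\mathbf u$ is a unit vector, every feasible $\boldsymbol\Delta$ satisfies $\|\boldsymbol\Delta\|_F^2\ge\|\boldsymbol\Delta\mathbf u\|_2^2=f(\mathbf x)$. The feasible choice $\boldsymbol\Delta=-\mathbf Z\mathbf u\mathbf u^T$ attains equality. ∎

The main result can now be established.

**Proposition 1:** *(MAP optimality [1, Prop. 1]). Consider the model (4).*

*(a) Under (as1a), the pair $(\mathbf x,\mathbf A+\mathbf E)$ is a MAP estimate of $(\mathbf x_o,\mathbf A_o)$ if and only if $(\mathbf x,\mathbf E)$ solves (2).*

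*(b) Under (as1b), the vector $\mathbf x$ is a MAP estimate of $\mathbf x_o$ if and only if it solves (3).*

*By Lemma 1, the S-TLS estimator (1) is therefore MAP optimal in both cases.*

*Proof:* (a) If $\mathbf x_o=\mathbf x$ and $\mathbf A_o=\mathbf A+\mathbf E$, the noise must equal $[\mathbf E\ \ (\mathbf A+\mathbf E)\mathbf x-\mathbf y]$. Its Gaussian pdf times the prior is a constant multiple of the integrable function $e^{-F(\mathbf x,\mathbf E)/2}$. By Bayes' rule, this function is the posterior up to normalization.

(b) Condition on $\mathbf x_o=\mathbf x$, and let $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_{n+1})$. Each row of $\mathbf Z_o$ has the law of $\mathbf P\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf P)$. Indeed, the covariance in (5) is the leading $n\times n$ block of $\sigma^2\mathbf P$, so the first $n$ entries agree in law. Both vectors are orthogonal to $\mathbf u$, which determines the last entry from the first $n$.

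Choose an orthonormal basis whose first vector is $\mathbf u$. In this basis, $\mathbf P$ sets the first coordinate of the white vector $\mathbf w$ to zero and keeps the others. Once the white noise is included, a row $\mathbf z^T$ of $\mathbf Z$ thus has independent zero-mean Gaussian coordinates with variances

$$
1,\ \tau,\ \ldots,\ \tau .
$$

Let $q$ be the pdf of $\mathcal N(\mathbf 0,\tau\mathbf I_{n+1})$, which does not depend on $\mathbf x$. Under $q$, the same coordinates are independent with variances $\tau,\tau,\ldots,\tau$. All factors but the first cancel in the ratio of the two pdfs, leaving

$$
\frac{p[\mathbf z\,|\,\mathbf x]}{q(\mathbf z)}
=\frac{\phi_1(\mathbf u^T\mathbf z)}{\phi_\tau(\mathbf u^T\mathbf z)}
=\sqrt{\tau}\;e^{-\rho(\mathbf u^T\mathbf z)^2/2}. \tag{7}
$$

Multiply (7) over the $m$ conditionally independent rows, and then by the prior. The squares $(\mathbf u^T\mathbf z)^2$ add up to $\|\mathbf Z\mathbf u\|_2^2=f(\mathbf x)$. Hence, up to a factor free of $\mathbf x$,

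$$
p[\mathbf x\,|\,\mathbf Z]\ \propto\ \exp\Big\{-\frac{\rho}{2}\big[f(\mathbf x)+\lambda\|\mathbf x\|_1\big]\Big\}. \tag{8}
$$

Since $\rho>0$, the maximizers of (8) are exactly the solutions of (3). ∎

**Remark 1:** *(Relationship with [1] and [4])* Part (a) is the same direct use of Bayes' rule as in [1]. The savings lie in Lemma 1 and in part (b). For the lemma, [1] vectorizes the perturbation, writes the constraint with a Kronecker product, and applies the minimum-norm least-squares formula. Here one norm inequality suffices, in line with the geometry of [3].

For part (b), checking [1, eq. (9)] takes three matrix computations: forming the block covariance of a row, inverting it, and showing that its determinant is free of $\mathbf x$. Integrating out $\mathbf A_o$ instead, in the manner of [4], requires an $n$-dimensional Gaussian integral per row and control of its normalization. The scalar division (7) replaces either calculation, since it yields the exponent and the normalization at once.

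**Remark 2:** *(Normalization matters)* A tempting shortcut is to hold $\mathbf A$ fixed, model $\mathbf y-\mathbf A\mathbf x$ as $\mathcal N(\mathbf 0,(1+\|\mathbf x\|_2^2)\mathbf I)$, and read $f(\mathbf x)$ off the exponent, as in [7, eq. (7)]. In that model, however, twice the negative log-likelihood equals $f(\mathbf x)+m\ln(1+\|\mathbf x\|_2^2)$ plus a constant, which leads to a different estimator [8]. The shortcut therefore does not prove Proposition 1. No logarithmic term arises under (as1b), because changing $\mathbf x$ rotates the basis but leaves the variances $1,\tau,\ldots,\tau$ intact.

## IV. EXTENSION TO WEIGHTED AND STRUCTURED S-TLS

For weighted and structured criteria, [1, Prop. 5] gives the counterpart of Proposition 1(a). Because the proof of part (b) above uses no explicit matrix formula for the likelihood, it supplies the counterpart of that part too, whenever the structure is linear.

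Suppose that $[\mathbf A\ \ \mathbf y]$ depends linearly on an observed vector $\mathbf p\in\mathbb R^d$, as with Toeplitz or Hankel data. Then $\mathbf A\mathbf x-\mathbf y=\mathbf G(\mathbf x)\mathbf p$ for a matrix $\mathbf G(\mathbf x)$ affine in $\mathbf x$. Given a symmetric positive definite weight $\mathbf W$ and a penalty $R$, consider

$$
\min_{\mathbf x}\ f_W(\mathbf x)+R(\mathbf x),\qquad
f_W(\mathbf x):=\min_{\boldsymbol\epsilon}\big\{\boldsymbol\epsilon^T\mathbf W\boldsymbol\epsilon:\ \mathbf G(\mathbf x)(\mathbf p+\boldsymbol\epsilon)=\mathbf 0\big\}. \tag{9}
$$

With $R(\mathbf x)=\lambda\|\mathbf x\|_1$, this is [1, eq. (23)] for a linear structure mapping. The analogue of (as1b) is the following.

**(as2)** *The rank of $\mathbf G(\mathbf x)$ is the same number $k$ for all $\mathbf x$. The data obey $\mathbf p=\mathbf p_o-\mathbf n$, with $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf W^{-1})$ independent of $(\mathbf x_o,\mathbf p_o)$. The pdf of $\mathbf x_o$ is proportional to $e^{-\rho R(\mathbf x)/2}$. Given $\mathbf x_o=\mathbf x$, the vector $\mathbf p_o$ is distributed as the projection of a $\mathcal N(\mathbf 0,\sigma^2\mathbf W^{-1})$ vector onto the null space of $\mathbf G(\mathbf x)$, orthogonal with respect to the inner product $\mathbf a^T\mathbf W\mathbf b$.*

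**Proposition 2:** *(Marginal MAP optimality with weights and structure). Under (as2), the MAP estimates of $\mathbf x_o$ are exactly the solutions of (9).*

*Proof:* Replacing $\mathbf p$ by $\mathbf W^{1/2}\mathbf p$, and $\mathbf G(\mathbf x)$ by $\mathbf G(\mathbf x)\mathbf W^{-1/2}$, reduces the claim to the case $\mathbf W=\mathbf I$. Fix $\mathbf x$, and let the $k$ columns of $\mathbf U$ be an orthonormal basis of the row space of $\mathbf G(\mathbf x)$. The constraint in (9) reads $\mathbf U^T\boldsymbol\epsilon=-\mathbf U^T\mathbf p$, so $f_W(\mathbf x)=\|\mathbf U^T\mathbf p\|_2^2$ as in Lemma 1.

Complete these columns to an orthonormal basis of $\mathbb R^d$. Given $\mathbf x_o=\mathbf x$, the coordinates of $\mathbf p$ are independent zero-mean Gaussians. The first $k$ have variance $1$, and the rest have variance $\tau$. As in (7), the ratio of $p[\mathbf p\,|\,\mathbf x]$ to the pdf of $\mathcal N(\mathbf 0,\tau\mathbf I_d)$ equals $\tau^{k/2}e^{-\rho f_W(\mathbf x)/2}$. The posterior is therefore proportional to $e^{-\rho[f_W(\mathbf x)+R(\mathbf x)]/2}$. ∎

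**Remark 3:** *(Rank condition and matrix S-TLS)* The rank condition holds with $k=m$ whenever $\mathbf y$ has its own parameters and can range over all of $\mathbb R^m$. The proof applies unchanged to an $n\times L$ unknown $\mathbf X$ with data $[\mathbf A\ \ \mathbf Y]$, since $\mathbf A\mathbf X=\mathbf Y$ imposes $k=mL$ independent linear constraints on the data. Taking $\mathbf W=\mathbf I$, and $R(\mathbf X)$ equal to $\lambda$ times the sum of the Euclidean row norms, shows that the group criterion in [1, eq. (22)] is MAP optimal for $\mathbf X$ under (as2).

## V. CONCLUDING REMARKS

MAP optimality of S-TLS was proved under both priors of [1], using only Bayes' rule, a norm inequality, and the rotational invariance of white Gaussian vectors. Under the Gaussian prior, the unknown vector singles out the one direction in which the data contain noise but no signal. The TLS cost is the energy of the data in that direction, and the likelihood depends on the unknown vector only through this energy. Allowing several such directions covers weighted, linearly structured, and matrix-valued criteria as well.
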